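# The exact trade-off between variance and mean-squared bias for conditional tail index estimators

Claude

*Autonomous unpublished manuscript*

**Abstract** − For a given number of extremes, Gardes and Girard compare nearest neighbor estimators of the conditional tail index through two criteria: the asymptotic variance, and the squared asymptotic bias integrated over the unknown second-order parameter. We compute in closed form the smallest variance compatible with a given value $b$ of this mean-squared bias, and we construct weights attaining it. The bound holds for all weighted averages of log-spacings. It extends to nonlinear estimators that are asymptotically centered in a local model, their bias being measured to first order. In these classes the product of the two criteria is at least $0.5896\ldots$, so the value reached by the best log-gamma weights can be lowered by less than 2%. In contrast, as $b\to0$, the logarithm of the smallest variance is equivalent to $\pi/\sqrt b$, against $1/(2b)$ for nonnegative weights. The best nonnegative weights are obtained from a Painlevé III equation. An exact local minimax bound over mixtures of second-order terms, valid for arbitrary estimators, is also proved.

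**Keywords** − Conditional tail index, extreme quantiles, mean-squared bias, lower bounds, hypergeometric functions.

**AMS Subject classifications** − 62G32, 62G20, 62C20, 33C05.

## 1 Introduction

Many estimators of the tail index of a heavy-tailed distribution are weighted averages of the log-spacings between the largest observations. Constant weights give the Hill estimator [11], and general weights go back to [4]. Each choice yields an extreme quantile estimator through the extrapolation of Weissman [20].

The bias of these estimators depends on a second-order parameter $\rho<0$. When $\rho$ is known, optimal weights can be found in [4] and, in the presence of a covariate, in [7]. Minimax bounds under a prescribed bias envelope are proved in [6]. When $\rho$ is only known to lie in a compact subset of $(-\infty,0)$, lower bounds on the length of confidence sets are given in [21].

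Gardes and Girard [8] treat the unknown $\rho$ differently. They integrate the squared asymptotic bias over all $\rho<0$ and call the result the *mean-squared bias*. Within the two-parameter family of log-gamma weights, they compute numerically the smallest asymptotic variance for a given mean-squared bias. They then propose the weights minimizing the product of the two criteria, for which this product is about $0.601$. This leaves open how much can be gained outside the family.

We answer this question for a given number of extremes. The optimal variance is obtained in closed form, together with the weights attaining it, and the smallest product is

$$\min_{\tau>0}\frac{\cosh(\pi\tau)}{4\pi(\tau^2+1/4)^2}=0.5896\ldots$$

The same bounds hold for nonlinear estimators that are locally centered in the sense of Section 3. For its own criterion, the estimator proposed in [8] is therefore nearly optimal. The log-gamma family is, however, far from optimal when a small mean-squared bias is required, and so is every family of nonnegative weights.

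The closest mathematical result comes from another field. After a conformal change of variable, our variational problem for signed weights is the endpoint case of an extrapolation problem of Brown and Grabovsky [2]. They express its solution by spectral integrals, and their Theorem 4.1 implies the logarithmic order $\pi/\sqrt b$ of the optimal variance. We use a direct identity instead, in the line of Mehler's formula for conical functions [15]. It gives the extremal weights and the whole optimal curve explicitly, for a one-parameter family of averages over $\rho$. Nonnegative weights lead to an integral operator whose link with Painlevé III was discovered in [14], see also [18]. The passage to general estimators uses the local experiments of [6] and ideas from [5, 12, 13].

The estimators and the optimal weights are introduced in Section 2. Lower bounds and limit distributions are stated in Section 3. Their consequences for the choice of weights are drawn in Section 4 and illustrated in Section 5. All proofs are collected in Section 6.

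## 2 Weighted nearest neighbor estimators

Let $Y_1,\dots,Y_n$ be independent positive observations recorded at nonrandom points $x_1,\dots,x_n$ of a metric space. Write $q(\alpha,x)$ for the conditional quantile of order $1-\alpha$ at $x$. A point $t$ is fixed, at which the conditional distribution has tail index $\gamma>0$.

Let $x_1^*,\dots,x_m^*$ be the $m$ design points closest to $t$, let $Z_1,\dots,Z_m$ be their responses, and let $Z_{1,m}\le\dots\le Z_{m,m}$ be the order statistics. For $1<k<m$, set

$$C_i=i\log(Z_{m-i+1,m}/Z_{m-i,m}),\qquad i=1,\dots,k.$$

A *weight* is a real function $p\in L^2(0,1)$ with $\int_0^1p=1$. It may take negative values. For a continuous weight and a sequence $\alpha_n\to0$, the estimators of $\gamma$ and $q(\alpha_n,t)$ are

$$\hat\gamma_n(p)=\frac{\sum_{i=1}^kp(i/k)C_i}{\sum_{i=1}^kp(i/k)},\qquad \hat q_n(p)=Z_{m-k+1,m}\Big(\frac{k}{m\alpha_n}\Big)^{\hat\gamma_n(p)}.$$

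The log-gamma weights of [8] are proportional to $s^{1/\lambda-1}(-\log s)^{a-1}$, with $a\ge1$ and $0<\lambda\le1$.

Throughout, $r=-\rho$. The asymptotic bias, the asymptotic variance and the mean-squared bias with respect to a function $w>0$ are

$$\mathcal{AB}(p,r)=\int_0^1p(s)s^rds,\qquad \mathcal{AV}(p)=\int_0^1p^2(s)ds,\qquad \mathcal{MSB}_w(p)=\int_0^\infty\mathcal{AB}^2(p,r)w(r)dr.$$

We mainly consider

$$w_\beta(r)=\Big(\frac r{1+r}\Big)^\beta,\qquad\beta>-1,$$

and write $\mathcal{MSB}_\beta$ for $\mathcal{MSB}_{w_\beta}$. The criterion of [8] is $\mathcal{MSB}=\mathcal{MSB}_0$. We have $\mathcal{AB}^2(p,r)\le\mathcal{AV}(p)$, and $\mathcal{MSB}(p)\le\pi\mathcal{AV}(p)$ by Hilbert's inequality. Each $\mathcal{MSB}_\beta$ is thus a continuous quadratic form on $L^2(0,1)$.

Fix $\beta>-1$. For $\theta>0$, let $\nu=(1/4-\theta)^{1/2}$, which is real or purely imaginary, and define the real quantities

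$$\kappa_\theta=\frac{\cos(\pi\nu)}\pi,\qquad M_\theta=\frac{\Gamma(\beta+1)\Gamma(\beta+2)}{\Gamma(\beta+\frac32-\nu)\Gamma(\beta+\frac32+\nu)},\qquad B_\theta(r)=\frac{{}_2F_1(\frac12-\nu,\frac12+\nu;\beta+2;-r)}{1+r}.$$

The product formula for the gamma function gives

$$\kappa_\theta=\theta\prod_{j\ge1}\Big(1+\frac\theta{j(j+1)}\Big),\qquad M_\theta=\prod_{j\ge1}\Big(1+\frac\theta{(j+\beta)(j+\beta+1)}\Big).\tag{1}$$

In particular, $\kappa_\theta$ increases from $0$ to $\infty$. The weights we propose are

$$p_\theta(s)=\kappa_\theta\int_0^\infty(1-s^r)B_\theta(r)w_\beta(r)dr,\qquad s\in[0,1].\tag{2}$$

They are mixtures, possibly signed, of the kernels $1-s^r$ that arise in [4] when $\rho$ is known. For $\beta=0$ they reduce to a modified Bessel function:

$$p_\theta(s)=\frac{\kappa_\theta}\theta\Big(\frac{\log(1/s)}{\pi s}\Big)^{1/2}K_\nu\Big(\frac12\log\frac1s\Big),\qquad 0<s<1.\tag{3}$$

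## 3 Lower bounds and asymptotic results

Our first result is a sharp inequality between the two criteria. Put $b_\theta=\mathcal{MSB}_\beta(p_\theta)$ and $v_\theta=\mathcal{AV}(p_\theta)$.

**Theorem 1.** *Let $\beta>-1$ and $\theta>0$. The function $p_\theta$ is a weight, continuous and of bounded variation on $[0,1]$. Every weight $p$ satisfies*

$$\mathcal{AV}(p)+\kappa_\theta\,\mathcal{MSB}_\beta(p)\ge M_\theta,\tag{4}$$

*with equality if and only if $p=p_\theta$ almost everywhere. Moreover,*

$$b_\theta=\frac{dM_\theta/d\theta}{d\kappa_\theta/d\theta},\qquad v_\theta=M_\theta-\kappa_\theta b_\theta,\tag{5}$$

*and $\theta\mapsto b_\theta$ is a decreasing bijection from $(0,\infty)$ onto $(0,1/(\beta+1))$.*

Thus $v_\theta$ is the smallest variance compatible with $\mathcal{MSB}_\beta\le b_\theta$. The endpoint $1/(\beta+1)$ is the mean-squared bias of the constant weight, which has the smallest variance of all. The optimal curve is therefore completely described.

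The following conditions ensure that the estimators $\hat\gamma_n(p_\theta)$ attain this curve.

**(A.1)** For some $c>0$ and all $\alpha\in(0,1)$, $\ q(\alpha,t)=c\exp\int_1^{1/\alpha}(\gamma+\Delta(y))\,dy/y$.

**(A.2)** The function $\Delta$ ultimately has constant sign, and $|\Delta|$ is regularly varying with index $\rho=-r<0$.

**(B)** $k\to\infty$ and $m/k\to\infty$ as $n\to\infty$.

For a fixed $\delta>0$, the influence of the covariate is measured by

$$\omega_n=\sup\big\{|\log(q(\alpha,x_i^*)/q(\alpha,t))|:\ m^{-1-\delta}<\alpha<1-m^{-1-\delta},\ i\le m\big\}.$$

We also put $L_n=\log(k/(m\alpha_n))$.

**Theorem 2.** *Assume* **(A.1)**, **(A.2)**, **(B)**, *$k^{1/2}\Delta(m/k)\to\xi\in\mathbb R$ and $k^{1/2}\omega_n\to0$. If the weight $p$ is continuous and of bounded variation on $[0,1]$, then*

$$k^{1/2}(\hat\gamma_n(p)-\gamma)\xrightarrow{d}\mathcal N\big(\xi\,\mathcal{AB}(p,r),\ \gamma^2\mathcal{AV}(p)\big).$$

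*If in addition $L_n\to\infty$, then $k^{1/2}L_n^{-1}\log(\hat q_n(p)/q(\alpha_n,t))$ has the same limit.*

The condition imposed in [8] is $k^2\omega_n\to0$. A condition of the weaker order used here already appears in [9] for a local Hill estimator.

We next show that nonlinear procedures do not improve on (4). From now on, an *estimator* is any measurable function of $Z_1,\dots,Z_m$. Fix $\gamma_0>0$. For a continuous function $u$ on $[0,1]$ and $n$ large, let $\mathbb P_{n,u}$ be the law under which the $Z_i$ are independent with quantile function

$$q_{n,u}(\alpha)=\exp\int_\alpha^1\Big(\gamma_0+k^{-1/2}u(ms/k)\,\mathbb I\{s\le k/m\}\Big)\frac{ds}s.\tag{6}$$

The tail index is $\gamma_{n,u}=\gamma_0+k^{-1/2}u(0)$. The covariate has no effect in this model, so the lower bounds also apply to the unconditional problem. The choice $u(s)=\xi s^r$, $\xi\ne0$, gives **(A.1)** and **(A.2)** with $\rho=-r$ and $k^{1/2}\Delta(m/k)=\xi$.

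A sequence of estimators $T=(T_n)$ is called *locally centered* if it has the following two properties.

- Whenever $u$ is constant or $u(s)=\xi s^r$ with $r>0$, the variable $k^{1/2}(T_n-\gamma_{n,u})$ converges in distribution under $\mathbb P_{n,u}$ to some law $\mathcal L_u$.
- The law $\mathcal L_0$ has finite variance, and $\mathcal L_u$ has mean zero for every constant $u$.

The limits need not be Gaussian. For such a sequence, define

$$\mathcal{AV}(T)=\gamma_0^{-2}\operatorname{var}(\mathcal L_0),\qquad\mathcal{AB}(T,r)=\lim_{\xi\to0}\xi^{-1}\operatorname{mean}(\mathcal L_{\xi s^r}),$$

and define $\mathcal{MSB}_w(T)$ from $\mathcal{AB}(T,\cdot)$ as before. By Lemma 2 below, $\hat\gamma_n(p)$ is locally centered for every weight $p$ continuous on $[0,1]$, and the two sets of definitions agree.

**Theorem 3.** *Assume* **(B)** *and let $T$ be locally centered. Then $\mathcal{AB}(T,r)$ exists for every $r>0$, and there is a weight $p$ such that $\mathcal{AB}(T,\cdot)=\mathcal{AB}(p,\cdot)$ and $\mathcal{AV}(T)\ge\mathcal{AV}(p)$. In particular, for all $\beta>-1$ and $\theta>0$,*

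$$\mathcal{AV}(T)+\kappa_\theta\,\mathcal{MSB}_\beta(T)\ge M_\theta.$$

A minimax formulation removes every restriction on the estimator. For $\xi>0$, let $\mathcal U_\xi$ be the set of functions

$$u(s)=h+\int_0^\infty s^r\phi(r)w_\beta(r)dr,\tag{7}$$

where $h\in\mathbb R$ and $\phi$ is a step function with compact support in $(0,\infty)$ such that $\int\phi^2w_\beta\le\xi^2$. These are mixtures of second-order terms. If $\phi\neq0$, they satisfy **(A.2)** with $r$ the left endpoint of the support of $\phi$.

By the Cauchy–Schwarz inequality, the supremum over $\mathcal U_\xi$ of the squared asymptotic bias of $\hat\gamma_n(p)$ is $\xi^2\mathcal{MSB}_\beta(p)$. The mean-squared bias is thus also a worst-case squared bias. As in [12], we assess an estimator by the larger of its two one-sided error probabilities:

$$R_n(T_n,u,\ell)=\max_{\pm}\ \mathbb P_{n,u}\big(\pm k^{1/2}(T_n-\gamma_{n,u})>\ell\big).$$

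Let $\Phi$ be the standard Gaussian distribution function.

**Theorem 4.** *Assume* **(B)** *and let $\beta>-1$, $\xi>0$, $z>0$. There exists $\theta>0$ with $\kappa_\theta(b_\theta/v_\theta)^{1/2}=\xi/(z\gamma_0)$. Put $\ell^*=\xi b_\theta^{1/2}+z\gamma_0v_\theta^{1/2}$.*

*(i) For every $A>0$,*

$$\limsup_{n\to\infty}\ \sup_{u\in\mathcal U_\xi,\ \|u\|_\infty\le A}R_n(\hat\gamma_n(p_\theta),u,\ell^*)\le\Phi(-z).$$

*(ii) For every $\ell\in(0,\ell^*)$, there is $u\in\mathcal U_\xi$ such that every sequence of estimators satisfies*

$$\liminf_{n\to\infty}\ \max\{R_n(T_n,u,\ell),R_n(T_n,-u,\ell)\}>\Phi(-z).$$

Both lower bounds carry over to extreme quantiles when $L_n\to\infty$. Indeed, (6) and the continuity of $u$ at $0$ give

$$\log q_{n,u}(\alpha_n)=\gamma_0\log(m/k)+L_n\gamma_{n,u}+o(k^{-1/2}L_n).$$

To a positive quantile estimator $\tilde q_n$, associate $T_n=(\log\tilde q_n-\gamma_0\log(m/k))/L_n$. Then $k^{1/2}L_n^{-1}\log(\tilde q_n/q_{n,u}(\alpha_n))$ differs from $k^{1/2}(T_n-\gamma_{n,u})$ by $o(1)$. Theorems 3 and 4(ii) therefore apply to this normalized error.

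## 4 Choice of the weights

Except in paragraph 4.4, we take $\beta=0$. Then $M_\theta=\kappa_\theta/\theta$ by (1). For $\theta=\tau^2+1/4$ with $\tau>0$, formula (5) becomes

$$b_\theta=\frac1\theta-\frac{2\tau\coth(\pi\tau)}{\pi\theta^2},\qquad v_\theta=\frac{2\tau\cosh^2(\pi\tau)}{\pi^2\theta^2\sinh(\pi\tau)}.\tag{8}$$

The same expressions hold for $\theta<1/4$ with $\tau$ imaginary, and for $\theta=1/4$ by continuity.

### 4.1 The mean-squared error and the bias-variance product

Up to the factor $1/k$, the asymptotic mean-squared error of [8] is $\xi^2\mathcal{MSB}+\gamma^2\mathcal{AV}$. For $\xi\ne0$, Theorem 1 shows that its minimum is $\xi^2/\theta$, where $\kappa_\theta=\xi^2/\gamma^2$. Since $\xi$ is unknown, Gardes and Girard minimize the product $\mathcal{MSB}\times\mathcal{AV}$ instead.

**Corollary 1.** *Every weight, and every locally centered sequence of estimators, satisfies*

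$$\mathcal{MSB}\times\mathcal{AV}\ \ge\ \Pi^*=\min_{\tau>0}\frac{\cosh(\pi\tau)}{4\pi(\tau^2+1/4)^2}.$$

*Equality holds for the weight (3) with $\nu=i\tau^*$, where $\tau^*$ is the unique positive root of $\pi(\tau^2+1/4)\tanh(\pi\tau)=4\tau$.*

### 4.2 The optimal asymptotic variance

Let $\mathcal{OAV}(b)$ be the infimum of $\mathcal{AV}(p)$ over all weights with $\mathcal{MSB}(p)\le b$. It is given by (8) for $b<1$. Let $\mathcal{OAV}^+(b)$ and $\mathcal{OAV}^{\rm LG}(b)$ be the same infimum over nonnegative weights and over log-gamma weights.

**Proposition 1.** *For all $b>0$, $\mathcal{OAV}^+(b)\ge2e^{-2}e^{1/(2b)}$. As $b\to0$,*

$$\mathcal{OAV}(b)\sim\frac{b^{3/2}}{e\pi^2}\,e^{\pi/\sqrt b},\qquad\mathcal{OAV}^+(b)\sim\frac2{e^2}\,e^{1/(2b)},\qquad\mathcal{OAV}^{\rm LG}(b)\sim\Big(\frac e{8\pi}\Big)^{1/2}e^{1/(2b)}.$$

In this limit, the log-gamma family loses only a factor close to $1.215$ among nonnegative weights, whereas the sign constraint costs an exponentially large factor. The proof shows that the second equivalent is reached by the Zipf weight $-\log s$ applied to fewer order statistics.

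### 4.3 Nonnegative weights

The weights in [8] are probability densities, and the problem restricted to densities can also be solved exactly. For $\kappa>0$, let $M^+(\kappa)$ be the infimum of $\mathcal{AV}+\kappa\,\mathcal{MSB}$ over nonnegative weights. Such weights can have arbitrarily small mean-squared bias, so Lagrange duality gives

$$\mathcal{OAV}^+(b)=\sup_{\kappa>0}\{M^+(\kappa)-\kappa b\}.$$

Consider, for a real variable $x>0$, the system

$$\chi''=\Big(\frac14+\Big(\frac\sigma x\Big)'\Big)\chi,\qquad\sigma(x)=\int_x^\infty\chi^2(y)dy,\qquad\chi(x)\sim\kappa^{1/2}e^{-x/2}\ \text{ as }x\to\infty.\tag{9}$$

**Theorem 5.** *Let $\beta=0$ and $\kappa=\kappa_\theta$.*

*(i) If $\kappa\le1/\pi$, then $p_\theta\ge0$ and $M^+(\kappa)=M_\theta$.*

*(ii) If $\kappa>1/\pi$, then (9) has a unique solution on $(0,\infty)$, the function $\chi$ has a largest zero $x_0>0$, and*

$$M^+(\kappa)=\kappa/\sigma(x_0)>M_\theta.$$

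*The unique optimal nonnegative weight is continuous, nonincreasing, and given by*

$$p^+(s)=\frac{\kappa^{1/2}}{\sigma(x_0)s^{1/2}}\,f\Big(x_0,\frac{\log(1/s)}{2x_0}\Big)\,\mathbb I\{s<e^{-x_0}\},$$

*where $f(\cdot,\mu)$ solves $f''=(\mu^2+(\sigma/x)')f$ with $f(x,\mu)\sim\kappa^{1/2}e^{-\mu x}$ as $x\to\infty$.*

The value $\kappa=1/\pi$ corresponds to $\theta=1/4$. By (8), the sign constraint is therefore costless exactly when $b\ge4-32/\pi^2\approx0.758$.

System (9) is a Painlevé equation. Differentiation shows that $x\chi'^2-\chi\chi'-\chi^2(x/4-\sigma/x)+\chi^4/2-\sigma/2$ is constant, and this quantity vanishes at infinity. With $\sigma(x)=4\Sigma(y)$ and $y=-x^2/4$, this reads

$$(y\Sigma'')^2=\Sigma'^2/4+\Sigma'(y\Sigma'-\Sigma)(4\Sigma'-1),$$

which is the $\sigma$-form of Painlevé III met in [17].

### 4.4 Other averages over the second-order parameter

Averaging with respect to Lebesgue measure is a convention. For large variances, and within the following class, only the behavior of the averaging function near $\rho=0$ matters.

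**Proposition 2.** *Let $w$ be continuous and positive on $(0,\infty)$ and bounded on $[1,\infty)$. Assume $w(r)\sim cr^\beta$ as $r\to0$, with $c>0$ and $\beta>-1$. Then, as $v\to\infty$,*

$$\inf\{\mathcal{MSB}_w(p):\ p\text{ a weight},\ \mathcal{AV}(p)\le v\}\sim c\,\Gamma(\beta+1)\Gamma(\beta+2)\Big(\frac\pi{\log v}\Big)^{2\beta+2}.$$

This covers, for instance, every gamma prior on $-\rho$. By Theorem 3, the infimum is also a lower bound for locally centered estimators.

## 5 Numerical illustration and discussion

Evaluating Corollary 1 gives $\tau^*\approx1.036$ and $\Pi^*\approx0.5896$, with $\mathcal{MSB}\approx0.378$ and $\mathcal{AV}\approx1.560$. The weight proposed in [8] has $a\approx2.19$ and $\lambda=4/(1+2a)$, and its product is approximately $0.6011$. The largest possible gain is thus about 1.9%. The table shows how the gap widens as the mean-squared bias decreases.

| $b$ | $0.398$ | $1/3$ | $0.1$ | $0.05$ |
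|---|---|---|---|---|
| $\mathcal{OAV}^{\rm LG}(b)$ | $1.51$ | $1.85$ | $52$ | $7.5\times10^3$ |
| $\mathcal{OAV}(b)$ | $1.48$ | $1.79$ | $25$ | $5.4\times10^2$ |

As in [8], these comparisons are asymptotic and concern given sequences $k$ and $m$. Their selection is not addressed. Moreover, model (6) imposes the second-order structure only on the upper fraction $k/m$ of the distribution. Reduced-bias estimators such as those of [3] exploit an expansion assumed accurate at a much lower threshold, and our bounds do not contradict their properties under that assumption.

## 6 Proofs

Four lemmas are stated in paragraph 6.1. They are used in paragraph 6.2 and proved in paragraph 6.3. Unless otherwise specified, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,1)$. For given $\beta$ and $\theta$, we write

$$\mathcal Q(p,\tilde p)=\langle p,\tilde p\rangle+\kappa_\theta\int_0^\infty\mathcal{AB}(p,r)\mathcal{AB}(\tilde p,r)w_\beta(r)dr,\qquad\mathcal Q(p)=\mathcal Q(p,p).$$

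### 6.1 Preliminary results

The first lemma is the key identity: the mixing function in (2) is also the bias of the resulting weight.

**Lemma 1.** *The function $B_\theta w_\beta$ is integrable on $(0,\infty)$, and*

$$\kappa_\theta\int_0^\infty B_\theta(r)w_\beta(r)dr=M_\theta,\qquad\mathcal{AB}(p_\theta,r)=B_\theta(r)\quad(r\ge0).$$

*Moreover, $B_\theta$ is positive on $(0,\infty)$ if $\theta\le1/4$ and changes sign there if $\theta>1/4$.*

The second lemma covers both fixed distributions and the local model.

**Lemma 2.** *Assume* **(B)**. *Let $Z_1,\dots,Z_m$ be independent with a common quantile function $q_n$ such that*

$$\log\frac{q_n(\alpha)}{q_n(\alpha')}=\int_\alpha^{\alpha'}\big(\gamma_n+k^{-1/2}d_n(ms/k)\big)\frac{ds}s,\qquad0<\alpha<\alpha'\le2k/m.$$

*Suppose that $\gamma_n\to\gamma$, that the $d_n$ are uniformly bounded on $(0,2]$ for large $n$, and that $d_n\to d$ locally uniformly on $(0,1)$, with $d$ continuous. Then, for every weight $p$ continuous on $[0,1]$,*

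$$k^{1/2}(\hat\gamma_n(p)-\gamma_n)\xrightarrow{d}\mathcal N(\langle p,d\rangle,\gamma^2\|p\|^2).$$

The third lemma is a version of the local asymptotic normality established in [6]. A short proof is included for completeness.

**Lemma 3.** *Assume* **(B)**. *There are statistics $W_n(u)$, linear in $u\in C[0,1]$, such that under $\mathbb P_{n,0}$ one has $\mathbb EW_n^2(u)=\|u\|^2$, $W_n(u)\xrightarrow{d}\mathcal N(0,\|u\|^2)$ and*

$$\log\frac{d\mathbb P_{n,u}}{d\mathbb P_{n,0}}=\frac{W_n(u)}{\gamma_0}-\frac{\|u\|^2}{2\gamma_0^2}+o_{\rm P}(1).$$

For the last lemma, let $\kappa,x>0$ and $e_x(\mu)=\kappa^{1/2}e^{-x\mu}$. Let $G_x$ be the operator on $L^2(1/2,\infty)$ with kernel $e_x(\mu)e_x(\mu')/(\mu+\mu')$. It is nonnegative, since $G_x=\int_x^\infty e_y\otimes e_y\,dy$. Put

$$f(x,\cdot)=(I+G_x)^{-1}e_x,\qquad\chi(x)=f(x,1/2),\qquad\sigma(x)=2x\int_{1/2}^\infty e_x(\mu)f(x,\mu)d\mu>0.$$

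**Lemma 4.** *The pair $(\chi,\sigma)$ is the unique solution of (9), and $\partial_x^2f=(\mu^2+(\sigma/x)')f$. The ratio $f(x,\mu)/e_x(\mu)$ is continuous in $x$ and tends to $1$ as $x\to\infty$, both uniformly in $\mu\ge1/2$.*

### 6.2 Proofs of main results

**Proof of Theorem 1** − Since $B_\theta w_\beta$ is integrable, (2) expresses $p_\theta$ as a difference of two continuous monotone functions on $[0,1]$. By Lemma 1, $\int_0^1p_\theta=B_\theta(0)=1$ and

$$p_\theta(s)+\kappa_\theta\int_0^\infty s^r\mathcal{AB}(p_\theta,r)w_\beta(r)dr=M_\theta,\qquad s\in[0,1].\tag{10}$$

Integrating (10) against any weight $p$ gives $\mathcal Q(p,p_\theta)=M_\theta$. In particular $\mathcal Q(p_\theta)=M_\theta$, and hence

$$\mathcal Q(p)=M_\theta+\mathcal Q(p-p_\theta).\tag{11}$$

This proves (4) and its equality case.

By (4), the smooth function $\theta'\mapsto v_\theta+\kappa_{\theta'}b_\theta-M_{\theta'}$ is nonnegative and vanishes at $\theta'=\theta$. Its derivative vanishes there too, which gives (5).

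Let $\theta<\theta'$. Then $p_\theta\ne p_{\theta'}$, because $p_\theta(0)=M_\theta<M_{\theta'}=p_{\theta'}(0)$. Therefore

$$v_\theta+\kappa_\theta b_\theta<v_{\theta'}+\kappa_\theta b_{\theta'},\qquad v_{\theta'}+\kappa_{\theta'}b_{\theta'}<v_\theta+\kappa_{\theta'}b_\theta.$$

Adding these inequalities yields $b_{\theta'}<b_\theta$. By (1) and (5), $b_\theta$ is continuous, and as $\theta\to0$ it tends to $\sum_{j\ge1}1/((j+\beta)(j+\beta+1))=1/(\beta+1)$. Finally, for $\theta=\tau^2+1/4\to\infty$, Stirling's formula gives

$$\kappa_\theta\sim\frac{e^{\pi\tau}}{2\pi},\qquad\frac{M_\theta}{\kappa_\theta}\sim\frac{\Gamma(\beta+1)\Gamma(\beta+2)}{\tau^{2\beta+2}},\tag{12}$$

so that $b_\theta\le M_\theta/\kappa_\theta\to0$. ∎

**Proof of Theorem 2** − We may write $Z_i=q(V_i,x_i^*)$ with independent standard uniform $V_i$. Put $\tilde Z_i=q(V_i,t)$. With probability at least $1-2m^{-\delta}$, we have $|\log(Z_i/\tilde Z_i)|\le\omega_n$ for all $i$. On this event, the differences $\varepsilon_i=\log(Z_{m-i+1,m}/\tilde Z_{m-i+1,m})$ are also bounded by $\omega_n$. Summation by parts gives

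$$\Big|\sum_{i=1}^kip(i/k)(\varepsilon_i-\varepsilon_{i+1})\Big|\le2k\omega_nJ,$$

where $J<\infty$ is the total variation of $s\mapsto sp(s)$. Replacing the $Z_i$ by the $\tilde Z_i$ thus changes $\hat\gamma_n(p)$ by $O_{\rm P}(\omega_n)=o_{\rm P}(k^{-1/2})$.

Apply Lemma 2 to the $\tilde Z_i$, with $d_n(s)=k^{1/2}\Delta(m/(ks))$. Since $\rho<0$, the uniform convergence theorem [1, Theorem 1.5.2] shows that $d_n(s)\to\xi s^r$ uniformly on $(0,2]$. The first assertion follows.

For the second, write

$$\log\frac{\hat q_n(p)}{q(\alpha_n,t)}=L_n(\hat\gamma_n(p)-\gamma)+\log\frac{Z_{m-k+1,m}}{q(k/m,t)}-\int_{m/k}^{1/\alpha_n}\Delta(y)\frac{dy}y.$$

The middle term is $O_{\rm P}(k^{-1/2})$, since $mV_{k,m}/k=1+O_{\rm P}(k^{-1/2})$ and $\varepsilon_k=o_{\rm P}(k^{-1/2})$. By Karamata's theorem, the integral is $O(|\Delta(m/k)|)=O(k^{-1/2})$. Both are negligible because $L_n\to\infty$. ∎

**Proof of Theorem 3** − Let $S_n=k^{1/2}(T_n-\gamma_0)$ and let $(\psi_j)_{j\ge0}$ be an orthonormal basis of $L^2(0,1)$ made of polynomials. By tightness, there is a subsequence along which, under $\mathbb P_{n,0}$,

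$$(S_n,W_n(\psi_0),W_n(\psi_1),\dots)\xrightarrow{d}(S,N_0,N_1,\dots).$$

Here $S$ has law $\mathcal L_0$. By Lemma 3 and the Cramér–Wold device, the $N_j$ are independent standard Gaussian variables. Put $W(u)=\sum_j\langle u,\psi_j\rangle N_j$. Since $\mathbb EW_n^2(u)=\|u\|^2$, polynomial approximation shows that $(S_n,W_n(u))\xrightarrow{d}(S,W(u))$ along the same subsequence, for every continuous $u$.

By Le Cam's third lemma [19, Theorem 6.6], $S_n$ converges along this subsequence under $\mathbb P_{n,u}$, and its limit is the law of $S$ under the probability with density

$$\Lambda(u)=\exp\big(W(u)/\gamma_0-\|u\|^2/(2\gamma_0^2)\big).$$

The mean $\mathbb E(S\Lambda(u))$ of this law is finite by the Cauchy–Schwarz inequality.

Define $p=\gamma_0^{-1}\sum_j\mathbb E(SN_j)\psi_j$. Bessel's inequality gives $\|p\|^2\le\gamma_0^{-2}\mathbb ES^2=\mathcal{AV}(T)$. Since $\mathbb ES=0$ and $(\Lambda(\xi u)-1)/\xi\to W(u)/\gamma_0$ in $L^2$ as $\xi\to0$,

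$$\lim_{\xi\to0}\xi^{-1}\mathbb E(S\Lambda(\xi u))=\langle p,u\rangle.$$

For $u\equiv1$, local centering means that $\mathbb E(S\Lambda(\xi u))=\xi$, so $p$ is a weight. For $u(s)=s^r$, we have $\gamma_{n,\xi u}=\gamma_0$, so $\mathcal{AB}(T,r)=\mathcal{AB}(p,r)$. Theorem 1 gives the last assertion. ∎

**Proof of Theorem 4** − The function $\kappa_\theta^2b_\theta/v_\theta$ is continuous. It tends to $0$ as $\theta\to0$, because $v_\theta\ge1$. By (5), it is at least

$$\frac{\kappa_\theta^2b_\theta}{M_\theta}=\kappa_\theta\,\frac{d\log M_\theta}{d\log\kappa_\theta},$$

which is unbounded since $\log M_\theta\sim\log\kappa_\theta$ by (12). The required $\theta$ therefore exists.

(i) Take any sequence $u_n\in\mathcal U_\xi$ with $\|u_n\|_\infty\le A$, and let $\phi_n$ be the associated step functions. By (7) and the Cauchy–Schwarz inequality, the derivatives $u_n'$ are uniformly bounded on compact subsets of $(0,1)$. Every subsequence thus has a further subsequence along which $u_n-u_n(0)$ converges locally uniformly to a bounded continuous function $d$. By dominated convergence and Lemma 1,

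$$|\langle p_\theta,d\rangle|=\lim\Big|\int_0^\infty B_\theta\phi_nw_\beta\Big|\le\xi b_\theta^{1/2}.$$

Lemma 2 applies with $d_n(s)=u_n(s)\mathbb I\{s\le1\}-u_n(0)$. Along the subsequence, both one-sided error probabilities have limits at most $\Phi(-z)$, which proves (i).

(ii) Put $c=z\gamma_0v_\theta^{-1/2}$ and $u^*=cp_\theta$. By (10), $u^*$ has the form (7) with $h=cM_\theta$ and $\phi=\phi^*=-c\kappa_\theta B_\theta$. The choice of $\theta$ gives

$$\int_0^\infty\phi^{*2}w_\beta=\xi^2,\qquad\|u^*\|=z\gamma_0,\qquad u^*(0)=c(v_\theta+\kappa_\theta b_\theta)=\ell^*.$$

Choose $\eta\in(0,1)$ with $(1-\eta)\ell^*>\ell$. Take $h=(1-\eta)\ell^*$, and approximate $(1-\eta)\phi^*$ in $L^1(w_\beta)\cap L^2(w_\beta)$ by a step function with compact support in $(0,\infty)$. This produces $u\in\mathcal U_\xi$ with $u(0)>\ell$ and $\|u\|<z\gamma_0$. For any estimator,

$$R_n(T_n,u,\ell)+R_n(T_n,-u,\ell)\ge\mathbb P_{n,u}(T_n\le\gamma_0)+\mathbb P_{n,-u}(T_n>\gamma_0).$$

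The right-hand side is at least the sum of the error probabilities of the likelihood ratio test between $\mathbb P_{n,u}$ and $\mathbb P_{n,-u}$. By Lemma 3 and contiguity, the log-likelihood ratio is $2W_n(u)/\gamma_0+o_{\rm P}(1)$, and $W_n(u)\xrightarrow{d}\mathcal N(\pm\|u\|^2/\gamma_0,\|u\|^2)$ under $\mathbb P_{n,\pm u}$. That sum thus tends to $2\Phi(-\|u\|/\gamma_0)>2\Phi(-z)$. ∎

**Proof of Corollary 1** − By Theorem 3 it suffices to consider weights. If $\mathcal{MSB}(p)\ge1$, the product is at least $1$, which is its limit along the optimal curve as $\theta\to0$. Otherwise $\mathcal{MSB}(p)\in(0,1)$, so $\mathcal{MSB}(p)=b_\theta$ for some $\theta$ and the product is at least $b_\theta v_\theta$.

It remains to minimize $b_\theta v_\theta$. Denote derivatives in $\theta$ by primes and set

$$D_\theta=\frac{\theta M_\theta'}{M_\theta}=\sum_{j\ge1}\frac\theta{\theta+j(j+1)},$$

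which increases from $0$ to $\infty$. From $\kappa_\theta=\theta M_\theta$ and (5),

$$b_\theta=\frac{D_\theta}{\theta(1+D_\theta)},\qquad v_\theta=\frac{M_\theta}{1+D_\theta},\qquad v_\theta'=-\kappa_\theta b_\theta'.$$

Hence $(b_\theta v_\theta)'=v_\theta b_\theta'(1-D_\theta)$. Since $b_\theta'\le0$, the minimum is reached where $D_\theta=1$, and it equals $M_\theta/(4\theta)=\kappa_\theta/(4\theta^2)$. The same point minimizes $M_\theta/\theta$, whose logarithmic derivative is $(D_\theta-1)/\theta$.

Finally, $1+D_\theta=\theta\kappa_\theta'/\kappa_\theta=\pi\theta\tanh(\pi\tau)/(2\tau)$. At $\theta=1/4$ this equals $\pi^2/8<2$, so the minimizer has $\tau>0$ and satisfies the stated equation. ∎

**Proof of Proposition 1** − As $\tau\to\infty$, (8) gives $b_\theta^{-1/2}=\tau+1/\pi+O(1/\tau)$ and $v_\theta\sim e^{\pi\tau}/(\pi^2\tau^3)$. The first equivalent follows.

Let $p\ge0$ be a weight with $\mathcal{MSB}(p)\le b$, and put $\mu=\int_0^1p(s)\log(1/s)ds$. Jensen's inequality gives $\mathcal{AB}(p,r)\ge e^{-r\mu}$, so $\mu\ge1/(2b)$. By the Cauchy–Schwarz inequality,

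$$2\le\int_0^1p(s)\big(\log(1/s)-\mu+2\big)_+ds\le\big(2e^{2-\mu}\mathcal{AV}(p)\big)^{1/2},$$

which proves the lower bound on $\mathcal{OAV}^+$. Conversely, for $x>0$, the weight $e^x(\log(1/s)-x)_+$ has variance $2e^x$ and mean-squared bias

$$b=\int_0^\infty\frac{e^{-2rx}}{(1+r)^4}dr=\frac1{2x}-\frac1{x^2}+O(x^{-3}).$$

Thus $1/(2b)=x+2+o(1)$ as $x\to\infty$, and the second equivalent follows.

The log-gamma weights satisfy $\mathcal{MSB}=1/(\lambda(2a-1))$ and $\mathcal{AV}=\Gamma(2a-1)(2-\lambda)^{1-2a}/(\lambda\Gamma^2(a))$, see [8]. Put $N=2a-1$ and $L=1/(2\mathcal{MSB})$, so that $N\ge2L$. By the duplication formula,

$$\mathcal{AV}=\frac{\Gamma(a+1/2)}{2L\pi^{1/2}\Gamma(a)}\Big(1-\frac LN\Big)^{-N}\ge(1+o(1))\frac{N^{1/2}}{L(8\pi)^{1/2}}\exp\Big(L+\frac{L^2}{2N}\Big),$$

uniformly in $N$ as $L\to\infty$. The function $N^{1/2}e^{L^2/(2N)}$ is smallest at $N=L^2$, where the inequality is an asymptotic equality. Since $\mathcal{MSB}\le b$ means $L\ge1/(2b)$, the third equivalent follows. ∎

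**Proof of Theorem 5** − Part (i) follows from (2), Lemma 1 and Theorem 1.

For (ii), put $P_x(y)=f(x,\mu)/e_x(\mu)$ with $\mu=y/(2x)$, for $y\ge x$. The definitions of $f$ and $\sigma$ become

$$P_x(y)=1-\kappa\int_x^\infty\frac{e^{-y'}P_x(y')}{y+y'}dy',\qquad\sigma(x)=\kappa\int_x^\infty e^{-y}P_x(y)dy.\tag{13}$$

We use the first identity to extend $P_x$ to all $y\ge0$. By the second, $p^x(e^{-y})=\kappa P_x(y)\mathbb I\{y>x\}/\sigma(x)$ defines a weight $p^x$. Since $\int_0^\infty e^{-r(y+y')}dr=1/(y+y')$, (13) shows that every weight $p$ satisfies

$$\mathcal Q(p,p^x)=\frac\kappa{\sigma(x)}\Big(1-\int_0^xp(e^{-y})e^{-y}P_x(y)dy\Big).\tag{14}$$

As in (11), $p^x$ therefore minimizes $\mathcal Q$ among the weights vanishing on $(e^{-x},1)$, and $\mathcal Q(p^x)=\kappa/\sigma(x)$.

Let $\iota(x)=\inf_{y\ge x}P_x(y)$. By Lemma 4, $\iota$ is continuous and tends to $1$ at infinity. If $\iota(x)\ge0$, then (13) shows that $P_x$ is increasing on $[0,\infty)$, so that

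$$\iota(x)=P_x(x)=\kappa^{-1/2}e^{x/2}\chi(x).$$

Every zero of $\iota$ is thus a zero of $\chi$. Let $x_0$ be the largest zero of $\chi$, with $x_0=0$ if there is none. Then $\iota>0$ on $(x_0,\infty)$.

Suppose that $x_0=0$, so that $p^x\ge0$ for all $x>0$. Comparing $p^x$ with the renormalized restriction of $p_\theta$ to $(0,e^{-x})$ shows that $\mathcal Q(p^x)\to M_\theta$ as $x\to0$. By (11), $p^x\to p_\theta$ in $L^2$, so $p_\theta\ge0$ and $B_\theta>0$. This contradicts Lemma 1, because $\theta>1/4$.

Hence $x_0>0$. By continuity $\iota(x_0)\ge0$, so $P_{x_0}$ is increasing and vanishes at $x_0$. The weight $p^+=p^{x_0}$ is thus nonnegative, continuous and nonincreasing, and $P_{x_0}\le0$ on $[0,x_0]$. For every nonnegative weight $p$, (14) gives $\mathcal Q(p,p^+)\ge\mathcal Q(p^+)$, whence

$$\mathcal Q(p)\ge\mathcal Q(p^+)+\mathcal Q(p-p^+).$$

So $p^+$ is the unique minimizer and $M^+(\kappa)=\kappa/\sigma(x_0)$. This exceeds $M_\theta$ because $p^+\ne p_\theta$. The remaining assertions follow from Lemma 4. ∎

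**Proof of Proposition 2** − We may assume $c=1$. Denote the infimum by $b_w(v)$.

First let $w=w_\beta$ and $\theta=\tau^2+1/4$. If $\pi\tau=\log v$, then (12) gives $v_\theta\le M_\theta\le v$ for large $v$, so $b_w(v)\le b_\theta\le M_\theta/\kappa_\theta$. If $\pi\tau=(1+\eta)\log v$ with $\eta>0$, then (4) gives

$$b_w(v)\ge\frac{M_\theta-v}{\kappa_\theta}=\frac{M_\theta}{\kappa_\theta}-O(v^{-\eta}).$$

Using (12) and letting $\eta\to0$ proves the result for $w_\beta$.

Now let $w$ and $\tilde w$ both satisfy the assumptions, with $c=1$ and the same $\beta$. Fix $\eta\in(0,1)$. To a weight $p$ with $\mathcal{AV}(p)\le v$, associate the weight $\tilde p(s)=v^\eta p(v^\eta s)\mathbb I\{s<v^{-\eta}\}$. Then

$$\mathcal{AV}(\tilde p)\le v^{1+\eta},\qquad\mathcal{AB}(\tilde p,r)=v^{-\eta r}\mathcal{AB}(p,r).$$

For large $v$, we have $v^{-2\eta r}\tilde w(r)\le(1+\eta)w(r)$ on $(0,1/\eta]$. Since $\mathcal{AB}^2(p,r)\le v$, the range $r>1/\eta$ contributes at most $v\int_{1/\eta}^\infty v^{-2\eta r}\tilde w(r)dr\le1/v$ to $\mathcal{MSB}_{\tilde w}(\tilde p)$. Consequently, for large $v$,

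$$b_{\tilde w}(v^{1+\eta})\le(1+\eta)b_w(v)+1/v.$$

Apply this to the pairs $(w,w_\beta)$ and $(w_\beta,w)$, then let $v\to\infty$ and $\eta\to0$. ∎

### 6.3 Proofs of auxiliary results

**Proof of Lemma 1** − In this proof, let $a=1/2-\nu$, $a'=1/2+\nu$, $c=\beta+2$ and $H(\zeta)={}_2F_1(a,a';c;\zeta)$. Note that $0<\operatorname{Re}a\le\operatorname{Re}a'$, that $c-a-a'=\beta+1>0$, and that $\Gamma(a)\Gamma(a')=1/\kappa_\theta$. We use three classical facts, see [16, §§15.2, 15.4, 15.8].

- The function $H$ is analytic off $[1,\infty)$ and extends continuously to each side of this cut, including the point $1$. Gauss's formula gives $H(1)=M_\theta$.
- As $|\zeta|\to\infty$ in the cut plane, $H(\zeta)=O(|\zeta|^{-\operatorname{Re}a}\log|\zeta|)$.
- Since $a+a'=1$, the jump formula [16, 15.2.3] reads, for $r>0$,
$$H(1+r+i0)-H(1+r-i0)=2\pi i\,\kappa_\theta\,r^{c-1}\,{}_2F_1(c-a,c-a';c;-r).$$

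The second fact and $\beta>-1$ show that $B_\theta w_\beta$ is integrable. By Euler's transformation, ${}_2F_1(c-a,c-a';c;-r)=(1+r)^{1-c}H(-r)$, so the jump equals $2\pi i\kappa_\theta rB_\theta(r)w_\beta(r)$. Cauchy's formula on a keyhole contour around the cut then gives

$$H(\zeta)=\kappa_\theta\int_0^\infty\frac{r\,B_\theta(r)w_\beta(r)}{1+r-\zeta}dr,\qquad\zeta<1.\tag{15}$$

Letting $\zeta\uparrow1$ proves the first identity, by dominated convergence. For $y\ge0$, (2) and (15) give

$$\mathcal{AB}(p_\theta,y)=\kappa_\theta\int_0^\infty\Big(\frac1{1+y}-\frac1{1+y+r}\Big)B_\theta(r)w_\beta(r)dr=\frac{H(-y)}{1+y}=B_\theta(y).$$

If $\theta\le1/4$, Pfaff's transformation

$$H(-r)=(1+r)^{-a}\,{}_2F_1\Big(a,c-a';c;\frac r{1+r}\Big)$$

expresses $H(-r)$ as a series of positive terms. If $\nu=i\tau$ with $\tau>0$, the connection formula at infinity [16, 15.8.2] gives

$$H(-r)=2r^{-1/2}\operatorname{Re}\Big(\frac{\Gamma(c)\Gamma(2i\tau)}{\Gamma(a')\Gamma(c-a)}\,r^{i\tau}\Big)+O(r^{-3/2}).$$

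The coefficient of $r^{i\tau}$ is nonzero, so $B_\theta$ changes sign. ∎

**Proof of formula (3)** − Let $\beta=0$, and let $P(r)={}_2F_1(a,a';1;-r)$, with $a,a'$ as in the previous proof. This is the Legendre function $P_{\nu-1/2}(1+2r)$. Differentiation and Euler's transformation give $P'=-\theta B_\theta$. Integrating by parts in (2),

$$p_\theta(e^{-y})=\frac{\kappa_\theta}\theta\,y\int_0^\infty e^{-yr}P(r)dr.$$

It remains to apply $\int_1^\infty e^{-hx}P_{\nu-1/2}(x)dx=(2/(\pi h))^{1/2}K_\nu(h)$, see [10, 7.141], with $h=y/2$. ∎

**Proof of Lemma 2** − Write $Z_{m-i+1,m}=q_n(V_{i,m})$, where the $V_{i,m}$ are uniform order statistics. By Rényi's representation, the variables $F_i=i\log(V_{i+1,m}/V_{i,m})$ are independent standard exponentials. Representing the $V_{i,m}$ as ratios of partial sums of exponentials also shows that $\max_{i\le k+1}|mV_{i,m}-i|/k\to0$ in probability.

On the event $V_{k+1,m}\le2k/m$, we have $C_i=F_i(\gamma_n+k^{-1/2}\bar d_i)$, where $\bar d_i$ is an average of $d_n$ over $[mV_{i,m}/k,\,mV_{i+1,m}/k]$. Since $k^{-1}\sum_ip(i/k)\to1$,

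$$k^{1/2}(\hat\gamma_n(p)-\gamma_n)=(1+o(1))\Big(\frac{\gamma_n}{k^{1/2}}\sum_{i=1}^kp(i/k)(F_i-1)+\frac1k\sum_{i=1}^kp(i/k)F_i\bar d_i\Big).$$

The first term converges to $\mathcal N(0,\gamma^2\|p\|^2)$ by Lyapunov's theorem.

For the second, fix $\eta\in(0,1/2)$. The $\bar d_i$ are uniformly bounded, so the indices outside $[\eta k,(1-\eta)k]$ contribute $O(\eta)+o(1)$ in $L^1$. Over the other indices, $\max_i|\bar d_i-d(i/k)|\to0$ in probability. Chebyshev's inequality and the convergence of Riemann sums, followed by $\eta\to0$, show that the second term tends to $\langle p,d\rangle$ in probability. ∎

**Proof of Lemma 3** − Put $X_i=\gamma_0^{-1}\log Z_i-\log(m/k)$ and $\epsilon=1/(\gamma_0k^{1/2})$. The distribution of $X_i$ on $(-\infty,0]$ does not depend on $u$, and $\mathbb P_{n,u}(X_i>0)=k/m$. Under $\mathbb P_{n,0}$, given $X_i>0$, the variable $X_i$ is standard exponential.

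By (6), the function $s_n(y)=(m/k)\mathbb P_{n,u}(X_i>y)$ satisfies $y=\int_{s_n(y)}^1(1+\epsilon u(s))ds/s$ for $y>0$. The hazard rate of $X_i$ at $y$ is therefore $1-\epsilon g_n(y)$, where $g_n=u(s_n)/(1+\epsilon u(s_n))$. The $g_n$ are uniformly bounded and converge pointwise to $g(y)=u(e^{-y})$. The log-likelihood ratio is

$$\sum_{i:X_i>0}\Big(\log(1-\epsilon g_n(X_i))+\epsilon\int_0^{X_i}g_n\Big).\tag{16}$$

For a bounded function $g$, put $\mathcal Dg(y)=\int_0^yg-g(y)$. If $X$ is standard exponential, integration by parts gives $\mathbb E\,\mathcal Dg(X)=0$ and $\mathbb E(\mathcal Dg(X))^2=\mathbb Eg^2(X)$. Define

$$W_n(u)=k^{-1/2}\sum_{i:X_i>0}\mathcal Dg(X_i).$$

Under $\mathbb P_{n,0}$, this is a sum of independent centered variables with total variance $\|u\|^2$. The sum of their third absolute moments is $O(k^{-1/2})$, so it is asymptotically Gaussian.

Now expand the logarithm in (16). Replacing $g_n$ by $g$ in the linear term costs a centered variable whose variance tends to zero, so this term is $W_n(u)/\gamma_0+o_{\rm P}(1)$. The quadratic term tends in probability to $-\|u\|^2/(2\gamma_0^2)$, and the remainder is $O_{\rm P}(k\epsilon^3)=o_{\rm P}(1)$. ∎

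**Proof of Lemma 4** − The argument is a standard resolvent computation, compare [18]. Here norms and scalar products refer to $L^2(1/2,\infty)$, and the index $x$ is often dropped. The definition of $f$ reads

$$\frac{f(x,\mu)}{e_x(\mu)}=1-\int_{1/2}^\infty\frac{e_x(\mu')f(x,\mu')}{\mu+\mu'}d\mu'.$$

The maps $x\mapsto e_x$ and $x\mapsto G_x$ are smooth in norm, and $\|f\|^2\le\|e\|^2=\kappa e^{-x}/(2x)$. This proves the assertions on $f/e$. It also shows that $f$ is smooth and that $f$ and its derivatives decay exponentially in $\mu$, which justifies the differentiations below.

Put $U=\langle e,f\rangle=\sigma/(2x)$. We have $\partial_xG=-e\otimes e$ and $\partial_xe=-\mu e$. Differentiating $(I+G)f=e$ twice gives

$$(I+G)\partial_xf=(U-\mu)e,\qquad(I+G)\partial_x^2f=\big(\langle e,\partial_xf\rangle+U'-\mu U+\mu^2\big)e.$$

Since $(\mu'^2-\mu^2)/(\mu+\mu')=\mu'-\mu$, we also have

$$(I+G)(\mu^2f)=\big(\mu^2+\langle\mu e,f\rangle-\mu U\big)e.$$

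Subtract, and use $U'=\langle e,\partial_xf\rangle-\langle\mu e,f\rangle$. This yields $(I+G)(\partial_x^2f-\mu^2f)=2U'e$, that is,

$$\partial_x^2f=\big(\mu^2+(\sigma/x)'\big)f.$$

The choice $\mu=1/2$ gives the first equation of (9).

Next, let $g_x(y)=f(x,y/(2x))$ and $A(y)=\kappa e^{-y/2}/y$. Then $g_x(x)=\chi(x)$ and

$$g_x(y)+\int_x^\infty A(y+y')g_x(y')dy'=\kappa^{1/2}e^{-y/2},\qquad\sigma(x)=\int_x^\infty\kappa^{1/2}e^{-y/2}g_x(y)dy.$$

The derivative $\partial_xg_x$ solves the same symmetric integral equation with right-hand side $\chi(x)A(y+x)$. Hence

$$\sigma'(x)=-\kappa^{1/2}e^{-x/2}\chi(x)+\chi(x)\int_x^\infty A(x+y)g_x(y)dy=-\chi^2(x).$$

Since $0<\sigma(x)\le\kappa e^{-x}$, the pair $(\chi,\sigma)$ solves (9).

Finally, every solution of (9) has $(\sigma/x)'=O(e^{-x})$ at infinity. By variation of constants, it satisfies

$$\chi(x)=\kappa^{1/2}e^{-x/2}+2\int_x^\infty\sinh\Big(\frac{y-x}2\Big)\Big(\frac{\sigma(y)}y\Big)'\chi(y)dy.$$

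For two solutions, the finite quantity $d(x)=\sup_{y\ge x}e^{y/2}|\chi_1(y)-\chi_2(y)|$ therefore satisfies $d(x)\le Ce^{-x}d(x)$ for large $x$, with a constant $C$. The solutions coincide near infinity. They then coincide on $(0,\infty)$, by the Cauchy–Lipschitz theorem applied to $(\chi,\chi',\sigma)$. ∎
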